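# Policy Space Compression Determines the Sample Complexity of Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy space compression replaces a set of policies with finitely many representatives that approximate all of its state-action distributions in Rényi divergence. Existing guarantees for learning with a compression either pay for every representative, or multiply the logarithm of their number by a coverage coefficient. We prove that the logarithm alone is the right price. If a class closed under mixing has a $\sigma$-compression with $K$ policies, then $n$ samples from a single member of the class evaluate all of its policies, for any given reward, with error $\widetilde O(\sqrt{\sigma-1}+\sqrt{\log K/n})$. There is no coverage assumption and no dependence on the number of states or actions. Combining compressions at all scales, we determine the minimax error of reward-free evaluation in every environment, up to powers of $\log n$. We also derive a regret bound, and show that compressibility is necessary for policy optimization. Finally, for trajectory distributions, we show that the sampling policy can be learned from reward-free interaction with an unknown environment.

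## 1 INTRODUCTION

In Reinforcement Learning (RL), policies that visit the same states and actions can share their data through importance sampling. A large policy space may therefore be much cheaper to learn than its size suggests. Mutti, Del Col, and Restelli (2022) proposed to expose this redundancy before any reward is specified. They call a finite set of policies a *$\sigma$-compression* if every policy is within exponentiated Rényi divergence $\sigma$ of one of its members.

What a compression is worth for learning has remained unclear. One can draw samples from each of its $K$ members, but for $\sigma$ close to one, $K$ is typically exponential in the dimension of the class. Alternatively, one can sample from a single mixture $q$ and take a union bound. This costs about
$$\Big(\min_q\max_p D_2(p\,\|\,q)\Big)\cdot\frac{\log K}{\epsilon^2}\tag{1}$$
samples for accuracy $\epsilon$. Products of this kind, a coverage coefficient times a log-cardinality, are the usual guarantee for evaluating or optimizing over a general policy class (Wagenmaker and Jamieson, 2022; Eldowa et al., 2024; Chen et al., 2025). Neither bound says that a class without a small compression must be hard. This leads to the following question:

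*Does the size of the smallest compression determine how many samples a policy space requires?*

We answer it affirmatively for every class that is closed under mixing. First, we combine the compression sizes at all scales into a *compression rate*, and we show that one sampling policy attains this rate (Section 3). In particular, the coverage coefficient in (1) can be removed. The proof is a coding argument, in which several policies share the representative of their mixture (Section 4). Then we prove matching lower bounds (Section 5) and draw the consequences for policy optimization (Section 6). Finally, we remove the knowledge of the dynamics when policies are compared through their trajectories (Section 7). All proofs are in Appendix A.

## 2 PRELIMINARIES

Throughout, $n\ge2$ is the sample budget and $\ell=\lceil\log_2 n\rceil$. The letter $C$ denotes a universal constant that may change between occurrences, and $\widetilde O$ hides powers of $\ell$.

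### 2.1 Controlled Markov Processes

In a finite discounted controlled Markov process, a policy $\theta$ induces a distribution $d_\theta$ on $\mathcal X=\mathcal S\times\mathcal A$. Stopping a rollout at a geometric time gives one sample from $d_\theta$. Drawing $\theta$ at random before the rollout gives a mixture of these distributions. For the space of all tabular policies, mixing produces nothing new (Puterman, 1994).

We only use this structure. A *class* is a nonempty compact convex set $\Omega$ of distributions on a finite set $\mathcal X$, and we call its elements *policies*. No bound will depend on $|\mathcal X|$. The class is known to the learner, except in Section 7.

### 2.2 Policy Evaluation

A *task* assigns to each $x\in\mathcal X$ a reward distribution on $[-1,1]$ with mean $r(x)$. The normalized performance of $p$ is $J(p)=\langle p,r\rangle$. In each of $n$ rounds, the learner chooses a policy in $\Omega$, and observes an outcome drawn from it together with its reward. A learner is *reward-free* if its choices of policies do not depend on the observed rewards. The minimax evaluation error is
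$$\operatorname{err}_n(\Omega)=\inf_{\text{reward-free learners}}\ \sup_{\text{tasks}}\ \mathbb E\sup_{p\in\Omega}|\widehat J(p)-J(p)|.$$

### 2.3 Rényi Divergence and Clipped Importance Weights

We write $D_2(p\|q)=\sum_x p(x)^2/q(x)$, so that $D_2(p\|q)-1\ge\|p-q\|_1^2$. For $s\ge0$, the Huber function is
$$H(y,s)=\max_{|v|\le1}\Big(vy-\frac{sv^2}{2}\Big)=\begin{cases}y^2/(2s),&|y|<s,\\ |y|-s/2,&|y|\ge s.\end{cases}$$
For $f\in\mathbb R^{\mathcal X}$, a nonnegative $q$, and $\tau>0$, let
$$\rho_\tau(f\mid q)=\sum_x H\big(f(x),\tau q(x)\big).$$
We denote by $[y]_\tau$ the projection of $y$ on $[-\tau,\tau]$. For a distribution $q$, and $\rho=\rho_\tau(f\mid q)$, the definition gives
$$\sum_x(|f|-\tau q)_+\le\rho,\qquad \mathbb E_q[f/q]_\tau^2\le2\tau\rho,\qquad\|f\|_1\le\rho+\tau/2.\tag{2}$$
Thus $\rho$ controls both the bias and the variance of importance sampling with clipped weights.

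## 3 THE COMPRESSION RATE

Rewards are bounded, so an error of mass $\epsilon$ changes any performance by at most $\epsilon$. We allow a compression to ignore such an error.

**Definition 3.1.** A finite set $F\subseteq\Omega$ is a *$(\sigma,\epsilon)$-compression* if, for every $p\in\Omega$, there are $c\in F$ and a distribution $\tilde p$ such that $\|p-\tilde p\|_1\le\epsilon$ and $D_2(\tilde p\|c)\le\sigma$. The smallest size of such a set is $K(\sigma,\epsilon)$. We write $K(\epsilon)=K(1,\epsilon)$ for the $\ell_1$ covering number.

The case $\epsilon=0$ is the $\sigma$-compression of Mutti et al. (2022). Note that
$$K(\epsilon+\sqrt{\sigma-1})\le K(\sigma,\epsilon)\le K(\epsilon).\tag{3}$$

**Definition 3.2.** The *compression dimension* and the *compression rate* of $\Omega$ are
$$\mathfrak D(\epsilon)=\sup_{1<\sigma\le2}(\sigma-1)\log K(\sigma,\epsilon),\qquad\epsilon_n(\Omega)=\inf\{\epsilon\ge n^{-1/2}:\mathfrak D(\epsilon)\le n\epsilon^2\}.$$

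The following theorem is our main result.

**Theorem 3.3 (Compression Implies Evaluation).** *Let $\Omega'\subseteq\Omega$ be classes. There are a policy $q\in\Omega'$ and an estimator $\widehat J$, both independent of the task, with the following property. For every task and every $\beta\in(0,1)$, given $n$ i.i.d. samples from $q$, with probability at least $1-\beta$,*
$$\sup_{p\in\Omega'}|\widehat J(p)-J(p)|\le C\ell^4\big(\ell+\log(1/\beta)\big)\,\epsilon_n(\Omega).$$
*In particular, $\operatorname{err}_n(\Omega')\le C\ell^5\epsilon_n(\Omega)$.*

A single compression already bounds the rate.

**Corollary 3.4.** *If $\Omega$ has a $\sigma$-compression with $K$ policies, then*
$$\operatorname{err}_n(\Omega)\le C\ell^5\Big(\sqrt{\sigma-1}+\sqrt{(1+\log K)/n}\Big).$$
*If $\Omega$ has affine dimension $d\ge1$, then $\epsilon_n(\Omega)\le C\sqrt{d\ell/n}$.*

The improvement over (1) can be quadratic. Let a first action choose between a $d$-armed bandit and a two-action contextual bandit with $d$ equally likely contexts. The coverage coefficient and the log covering number are both of order $d$, so (1) gives $d^2$, whereas Corollary 3.4 gives $\widetilde O(d/\epsilon^2)$.

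Both hypotheses matter. Without mixing, $K$ policies with disjoint supports are their own compression, yet they need order $K$ samples. A coarse compression is not enough either. In the contextual bandit above, the uniform policy alone is a $2$-compression, but $d/2$ samples leave half of the contexts unseen. This example also shows that the off-policy optimization bound stated by Mutti et al. (2022, Section 6.2) needs an additional complexity term, since its proof applies a bound for one target to all targets at once.

## 4 FROM A COMPRESSION TO A SAMPLING POLICY

A compression measures each error relative to the nearest representative. To sample from one policy $q$, we must measure all errors relative to $q$, which may be far smaller than the representative in the regions that matter. This section shows that convexity pays for the change.

### 4.1 A Chained Estimator

**Definition 4.1.** Let $\tau_j=2^{-j}n\delta$ for $j=0,\dots,\ell$. A *$\delta$-design of radius $\eta$* for a set of target policies consists of a policy $q$ and maps $c_0,\dots,c_\ell$ from the targets to $\mathbb R^{\mathcal X}$. We require that $c_0=0$, that $c_j$ takes at most $2^{2^j}$ values, and that $\rho_{\tau_j}(p-c_j(p)\mid q)\le\eta$ for all targets $p$ and all $j$.

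Given samples $(x_i,R_i)$ from $q$, we estimate each link of the chain with its own clipping level:
$$\widehat J(p)=\sum_{j=1}^{\ell}\frac1n\sum_{i=1}^nR_i\left[\frac{c_j(p)(x_i)-c_{j-1}(p)(x_i)}{q(x_i)}\right]_{\tau_j}.\tag{4}$$

**Lemma 4.2.** *With probability at least $1-\beta$, the error of (4) is at most $C\big((\delta+\eta)\ell+\delta\log(1/\beta)\big)$ for all targets simultaneously.*

### 4.2 Sharing a Representative among Many Policies

We call $\epsilon\ge n^{-1/2}$ *admissible* for a class if, for every $\sigma\in(1,2]$, the class has a $(\sigma,\epsilon)$-compression of size at most $\exp(n\epsilon^2/(\sigma-1))$. Here we allow the representatives to be arbitrary distributions. Every $\epsilon>\epsilon_n(\Omega)$ is admissible for every class contained in $\Omega$.

**Proposition 4.3 (Coding).** *Let $\epsilon$ be admissible for a class, and let $\tau>0$. Let $P$ be a finitely supported random policy in the class, and let $q=\mathbb EP$. There is a random variable $Z$, jointly distributed with $P$, such that*
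$$I(P;Z)\le C\ell^3\,\frac{n\epsilon}{\tau},\qquad\mathbb E\,\rho_\tau\big(P-\mathbb E[P\mid Z]\ \big|\ q\big)\le C\ell^4\epsilon.$$

The idea is as follows. Consider the outcomes where $P/q$ is somewhat larger than $M$. Each outcome is of this kind with probability below $1/M$, so $M$ independent copies of $P$ rarely collide there. The average of the copies is again a policy, and one representative for it describes all $M$ copies. We need that representative at a scale $M$ times finer, but its cost is divided by $M$, and the two factors cancel. We remove the collisions by taking medians and by subtracting earlier estimates of the other copies.

### 4.3 Choosing the Sampling Policy

Proposition 4.3 measures the error relative to the mean of $P$. A fixed-point argument turns this into one policy that works for the whole class.

**Proposition 4.4.** *If $\epsilon$ is admissible for a class, then the class has a $\delta$-design of radius $\delta$, with $\delta=C\ell^4\epsilon$ and with $q$ in the class.*

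Theorem 3.3 follows from Lemma 4.2 and Proposition 4.4.

## 5 THE COMPRESSION RATE IS OPTIMAL

For $q\in\Omega$, let $\Omega_q=\{(p+q)/2:p\in\Omega\}$.

**Theorem 5.1 (Characterization).** *For every class $\Omega$ and every $n\ge2$, the following hold.*

*(a) With $\epsilon_n^\circ=\inf_{q\in\Omega}\epsilon_n(\Omega_q)$,*
$$\frac{\epsilon_n^\circ}{C\ell}\le\operatorname{err}_n(\Omega)\le C\ell^5\epsilon_n^\circ.$$

*(b) With the supremum over all classes $\Omega'\subseteq\Omega$,*
$$\frac{\epsilon_n(\Omega)}{C\ell^2}\le\sup_{\Omega'}\operatorname{err}_n(\Omega')\le C\ell^5\epsilon_n(\Omega).$$

*(c) $\log K\big(C\ell\cdot\operatorname{err}_n(\Omega)\big)\le n+2$.*

The mixing in (a) accounts for an exploratory policy that often visits a region where the other policies differ but rarely go. Part (b) says that the rate of $\Omega$ itself is the exact price when the learner may be confined to any subclass, as happens when it must discard poor policies.

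Part (c) and Corollary 3.4 give the simplest form of the result. Up to logarithmic factors in the sample size and in the accuracy, evaluation to accuracy $\epsilon$ needs at least $\log K(\epsilon)$ samples, and at most $\log K(\epsilon)/\epsilon^2$.

## 6 GUARANTEES FOR POLICY OPTIMIZATION

A maximizer of $\widehat J$ is suboptimal by at most twice the error in Theorem 3.3. Since that theorem applies to every subclass, it also controls the regret $\sum_{t\le n}(\max_\Omega J-J(p_t))$ of the policies $p_t$ that are played.

**Corollary 6.1 (Regret).** *There is an algorithm whose expected regret over $n$ rounds is at most $C\ell^5n\,\epsilon_n(\Omega)$ on every task. In particular, the regret is $\widetilde O(\sqrt{(1+\mathfrak D(0))n})$, and it is $\widetilde O(\sqrt{dn})$ for a class of affine dimension $d$.*

Conversely, no learner can optimize over an incompressible class, even if it adapts to the rewards.

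**Theorem 6.2 (Optimization Implies Compression).** *Let $0<\epsilon\le1/2$. Suppose that some learner uses $n$ samples and returns $\hat p\in\Omega$ with $\mathbb E[\max_\Omega J-J(\hat p)]\le\epsilon$ on every task. Then*
$$\log K(C\epsilon)\le Cn^2\epsilon^{-3}\log(1/\epsilon).$$

Thus, over any family of classes, optimization is possible with polynomially many samples if and only if $\log K(\epsilon)$ is polynomial, where the polynomials may also depend on $1/\epsilon$.

## 7 LEARNING THE DESIGN IN AN UNKNOWN ENVIRONMENT

Now let $\mathcal X$ be the set of trajectories of an episodic environment, which need not be Markovian. A policy $\theta$ in a finite set $\Theta$ induces the distribution $p_\theta(x)=\pi_\theta(x)\nu(x)$. Here $\pi_\theta(x)$ is the known product of the action probabilities, and $\nu(x)$ is the unknown contribution of the environment. Let $\Omega$ be the convex hull of the $p_\theta$. The factor $\nu$ cancels from every importance weight, so the learner can compute (4) whenever the $c_j$ and $q$ are known combinations of policies.

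**Algorithm 1.** Set $k=n^4$, choose any $\theta_1$, and write $Q_t=\sum_{i\le t}p_{\theta_i}$.

1. For $t=1,\dots,k-1$, sample from $Q_t/t$ and estimate the uncovered mass $\sum_x(p_\theta-Q_t)_+$ of every $\theta$. Let $\theta_{t+1}$ maximize the estimate.
2. Sample from $Q_k/k$. Estimate the quantities $\rho$ of Definition 4.1 for the truncated policies $\min\{p_\theta,Q_k\}$ and their mixtures.
3. Find the smallest $\delta\in\{1,1/2,\dots,2^{-\ell}\}$ for which the estimates exhibit a $\delta$-design of radius $\delta$, with representatives indexed by $\Theta$. Return this design with the truncation removed. If there is none, return any policy and $\widehat J=0$.

**Theorem 7.1.** *For $\beta_0\in(0,1)$, Algorithm 1 uses $n^{O(1)}\log(2|\Theta|/\beta_0)$ episodes and observes no rewards. With probability at least $1-\beta_0$, it returns a mixture $q$ and an estimator that satisfy the guarantee of Theorem 3.3 with $\Omega'=\Omega$, where $\epsilon_n(\Omega)$ is the rate of the true environment.*

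The number of reward-free episodes does not depend on the state space or on the horizon. After these episodes, any task costs $n$ rewarded episodes, as if the dynamics were known.

## 8 DISCUSSION AND CONCLUSION

We have shown that, for classes closed under mixing, compressibility and learnability are the same property. For reward-free evaluation, the correspondence is tight up to logarithms in every environment and at every sample size.

### 8.1 Related Works

Mutti et al. (2022) introduced policy space compression, and left unknown environments and learning algorithms tailored to compressions as open directions. Molaei et al. (2024) study how many samples are needed to estimate the distributions of the representatives. Papini et al. (2019), Metelli et al. (2021), and Eldowa et al. (2024) bound the regret through divergences between the policies. Wagenmaker and Jamieson (2022) and Chen et al. (2025) optimize a coverage coefficient and take a union bound over policies. These last two works also handle unknown linear or tabular dynamics. To our knowledge, no earlier result bounds the sample complexity of an arbitrary convex class by its metric entropy alone.

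In linear bandits, a Gaussian width minimized over designs determines the non-adaptive sample complexity (Katz-Samuels et al., 2020; Maiti et al., 2026). The analogue of our theorem is false there: the unit ball has log covering number of order $d$, but needs $d^2/\epsilon^2$ samples. Our proof relies on the policies being nonnegative and on their outcomes being observed.

The closest mathematical precedents come from sparsification. Sensitivity sampling gives a product like (1) (Langberg and Schulman, 2010). Lewis weights remove one factor for subspaces of $L_1$ (Bourgain et al., 1989; Talagrand, 1990), and Jambulapati et al. (2023) treat sums of norms. The finite-dimensional part of Corollary 3.4 is in the spirit of these results, while Proposition 4.4 needs no linear structure. Brakensiek and Guruswami (2025) use closure under unions and the entropy method of Gilmer (2022) to sparsify arbitrary Boolean codes. This suggested the role that closure under mixing plays here.

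Our proofs also borrow chaining (Dudley, 1967), clipped weights (Ionides, 2008), the median device of CountSketch (Charikar et al., 2002), and the direct-sum argument for information cost (Bar-Yossef et al., 2004). Section 7 builds on trajectory importance sampling (Peshkin and Shelton, 2002) and on greedy policy covers, as in Jia et al. (2023) and Amortila et al. (2024).

### 8.2 Limitations and Future Directions

Our results are statistical. We give no efficient way to compute the design, and we have not optimized the powers of $\ell$ or the large polynomial in Theorem 7.1. For a parametric policy space, the relevant compression is that of its mixtures. The matching lower bounds concern reward-free evaluation, whereas for adaptive optimization our bounds agree only up to a polynomial.

Finally, the rate for trajectories can be much larger than the rate for state-action distributions. Lower bounds for agnostic RL indicate that the latter cannot be attained in unknown environments without further assumptions (Jia et al., 2023; Krishnamurthy et al., 2025; Li et al., 2026). Identifying the weakest such assumptions is a natural next step.

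## References

- P. Amortila, D. Foster, A. Krishnamurthy. Scalable online exploration via coverability. ICML, 2024.
- Z. Bar-Yossef, T. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. Acta Math., 1989.
- J. Brakensiek, V. Guruswami. Redundancy is all you need. STOC, 2025.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
- Y. Chen, A. Pacchiano, I. Paschalidis. Multiple-policy evaluation via density estimation. ICML, 2025.
- R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Funct. Anal., 1967.
- K. Eldowa, N. Cesa-Bianchi, A. Metelli, M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.
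- J. Gilmer. A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055, 2022.
- E. Ionides. Truncated importance sampling. J. Comput. Graph. Stat., 2008.
- A. Jambulapati, J. Lee, Y. Liu, A. Sidford. Sparsifying sums of norms. FOCS, 2023.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.
- J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. NeurIPS, 2020.
- A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. COLT, 2025.
- M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA, 2010.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- G. Li, Y. Liang, H. Shan, X. Wang, Z. Chen, J. Xin. When is online policy learning sample-efficient? arXiv:2612.24588, 2026.
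- A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- A. Metelli, M. Papini, P. D'Oro, M. Restelli. Policy optimization as online learning with mediator feedback. AAAI, 2021.
- M. Molaei, M. Restelli, A. Metelli, M. Papini. Statistical analysis of policy space compression problem. arXiv:2411.09900, 2024.
- M. Mutti, S. Del Col, M. Restelli. Reward-free policy space compression for reinforcement learning. AISTATS, 2022.
- M. Papini, A. Metelli, L. Lupo, M. Restelli. Optimistic policy optimization via multiple importance sampling. ICML, 2019.
- L. Peshkin, C. Shelton. Learning from scarce experience. ICML, 2002.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. Proc. AMS, 1990.
- A. Wagenmaker, K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. NeurIPS, 2022.

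## A Proofs

### A.1 Two Tools

**Lemma A.1.** *The Huber function has the following properties.*

*(a) It is continuous, jointly convex, and positively homogeneous, hence subadditive in $(y,s)$. It is even and $1$-Lipschitz in $y$, and nondecreasing in $|y|$. It is nonincreasing and $\frac12$-Lipschitz in $s$.*

*(b) $\frac12\min\{|y|,y^2/s\}\le H(y,s)\le\min\{|y|,y^2/(2s)\}$.*

*(c) For $\lambda\ge1$, we have $H(\lambda y,s)\le\lambda^2H(y,s)$ and $H(y,s)\le\lambda H(y,\lambda s)$. Moreover, $H(\sum_{i\le k}y_i,s)\le k\sum_{i\le k}H(y_i,s)$.*

*(d) If $v$ attains the maximum that defines $H(y,s)$, then $H(y+z,s)\le H(y,s)+vz+2H(z,s)$. Hence $\mathbb EH(\sum_iy_i,s)\le2\sum_i\mathbb EH(y_i,s)$ for independent centered $y_i$.*

*Proof.* Parts (a) and (b) follow from the two formulas for $H$. For the first claim in (c), replace $v$ by $v/\lambda$ in the maximum. Homogeneity gives the second claim and convexity gives the third. For (d), the derivative $[y/s]_1$ changes by at most $2\min\{w/s,1\}$ over a distance $w$, and $H(z,s)=\int_0^{|z|}\min\{w/s,1\}\,dw$. The case $s=0$ is immediate. The last claim follows by adding one variable at a time. ∎

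**Lemma A.2.** *Let $\iota$ be a random index. Given $\iota$, let $P$ be uniform on a set of $K$ policies whose distinct members satisfy $\rho_\tau(p-p'\mid q)>8\eta$. Let $Z$ be conditionally independent of $\iota$ given $P$, and let $\widehat P$ be a function of $Z$ with $\mathbb E\rho_\tau(P-\widehat P\mid q)\le\eta$. Then $\log K\le2I(P;Z)+\log4$.*

*Proof.* With probability at least $1/2$, we have $\rho_\tau(P-\widehat P\mid q)\le2\eta$. By Lemma A.1(c), at most one member of the set satisfies this inequality. So $(\iota,Z)$ identifies $P$ with probability at least $1/2$. Fano's inequality gives $\frac12\log K-\log2\le I(P;Z\mid\iota)\le I(P;Z)$. ∎

### A.2 Proofs of Sections 3 and 4

**Proof of Lemma 4.2.** Consider a link $f=c_j(p)-c_{j-1}(p)$. Lemma A.1(c) gives $\rho_{\tau_j}(f\mid q)\le2\eta+4\eta=6\eta$. By (2), its estimate has bias at most $6\eta$. The summands are bounded by $\tau_j$ and have second moment at most $12\tau_j\eta$. By Bernstein's inequality, the error is at most $C(\eta+\tau_jv/n)$ with probability at least $1-2e^{-v}$.

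There are at most $2^{2^{j+1}}$ links at level $j$. With $v=2^{j+2}+\log(1/\beta)$, the failure probabilities over all links and levels sum to at most $\beta$, and
$$\tau_jv/n=4\delta+2^{-j}\delta\log(1/\beta).$$
We sum over $j$. The remaining error is $\|p-c_\ell(p)\|_1\le\eta+\delta/2$, by (2). ∎

**Setup for Proposition 4.3.** If $\epsilon>1$, a constant $Z$ suffices, so assume $\epsilon\le1$. For every $t>0$, there is a map $c_t$ from the class to distributions such that
$$c_t\text{ takes at most }e^{n\epsilon/t}\text{ values},\qquad\rho_t\big(p-c_t(p)\mid p+c_t(p)\big)\le2\epsilon.\tag{5}$$
For $t\le1/\epsilon$, take a compression with $\sigma=1+t\epsilon$. Then $\rho_t(p-c\mid c)\le\epsilon+(\sigma-1)/(2t)$. For $t>1/\epsilon$, any constant map works, since Lemma A.1(b) bounds the left side by $1/t$.

Outside the support of $q$ we have $P=0$, so we ignore those outcomes. Write
$$U=P/q,\qquad\textstyle\int f=\sum_xq(x)f(x),\qquad h(y)=H(y,\tau).$$
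Note that $\mathbb EU(x)=1$ for every $x$. A *message* is a finitely valued random variable $Z$ that is jointly distributed with $P$. Its distortion is
$$\operatorname{dist}(Z)=\mathbb E\textstyle\int h(U-\mathbb E[U\mid Z])=\mathbb E\rho_\tau(P-\mathbb E[P\mid Z]\mid q).$$
For any function $\widetilde U$ of $Z$,
$$\operatorname{dist}(Z)\le4\,\mathbb E\textstyle\int h(U-\widetilde U).\tag{6}$$
Indeed, if $U'$ is a conditionally independent copy of $U$ given $Z$, Jensen's inequality gives $\operatorname{dist}(Z)\le\mathbb E\int h(U-U')$, and Lemma A.1(c) applies.

We first bound the very large ratios.

**Lemma A.3.** $\mathbb E\int(U-n^3)_+\le5\epsilon$.

*Proof.* Taking $\sigma=1+\epsilon^2$ gives a set $F$ of at most $e^n$ distributions that covers the class within $2\epsilon$ in $\ell_1$. Draw $M=n^2$ independent copies $P_i$ of $P$. Their average $\bar P$ lies in the class, so some $c\in F$ has $\|\bar P-c\|_1\le2\epsilon$. Let $A_i=\{x:P_i(x)>n^3q(x)\}$.

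For nonnegative numbers, $\sum_i(u_i-c)_+\le(\sum_iu_i-c)_+$. Applying this at each outcome gives $\sum_i(P_i(A_i)/M-c(A_i))_+\le2\epsilon$. Therefore
$$\frac1M\sum_iP_i(A_i)\le2\epsilon+\frac1M\max_{c\in F}\sum_i\min\{Mc(A_i),1\}.$$
For a fixed $c$, the last summands are independent and lie in $[0,1]$. Their means are at most $M/n^3$, because $\Pr(x\in A_i)\le n^{-3}$. Since $e^y\le1+2y$ on $[0,1]$, the exponential moment bound shows that the expected maximum is at most $\log|F|+2M^2/n^3\le3n$. Hence $\mathbb EP_1(A_1)\le2\epsilon+3/n\le5\epsilon$. ∎

The next lemma is the main step. It describes the ratios between $b$ and $2b$.

**Lemma A.4.** *Let $L\ge64$, let $M\ge2$ be an integer, and let $m$ be odd. Set $b=LM$ and $\psi_b(u)=\min\{\max\{u,b\},2b\}$. For every message $Z$, there are a message $W$ and a function $\widehat\psi$ of $W$ such that $I(P;W\mid Z)\le mn\epsilon/\tau$ and*
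$$\mathbb E\textstyle\int h\big(\psi_b(U)-\widehat\psi\big)\le C\Big(\dfrac{\operatorname{dist}(Z)}L+L\epsilon\Big)+be^{-m/8}.$$

*Proof.* **Construction.** A *trial* sets $(P_1,Z_1)=(P,Z)$ and draws fresh independent copies $(P_i,Z_i)$ for $2\le i\le M$. It computes $c=c_{\tau/M}(\bar P)$ for the average $\bar P$ of the $P_i$, and reports $(c,Z_2,\dots,Z_M)$. The message $W$ consists of $m$ trials.

**Information.** Given $Z_1,\dots,Z_M$, the $P_i$ are independent. Hence
$$\sum_iI(P_i;c\mid Z_1,\dots,Z_M)\le I(P_1,\dots,P_M;c\mid Z_1,\dots,Z_M)\le Mn\epsilon/\tau.$$
By symmetry, each term is at most $n\epsilon/\tau$. The variables $Z_2,\dots,Z_M$ are independent of $(P,Z)$, so the first term equals the information that the trial carries about $P$ given $Z$. The trials are conditionally independent given $(P,Z)$, so their total information is at most $mn\epsilon/\tau$.

**The estimate from one trial.** At each outcome, let $U_i=P_i/q$, $S=\sum_iU_i$, and $V=Mc/q$. Define
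$$Y=\min\{V,3b\}-\sum_{i\ge2}\mathbb E[U_i\mid Z_i],$$
which is a function of the report. Its two sources of error are
$$N=\sum_{i\ge2}\big(U_i-\mathbb E[U_i\mid Z_i]\big),\qquad\mathcal E=\big|\min\{V,3b\}-\min\{S,3b\}\big|.$$
Let $G$ be the event $\sum_{i\ge2}U_i<b/2$. Both $N$ and $G$ are independent of $(P,Z)$, and $\Pr(G^c)\le2/L\le1/32$. The variable $\mathcal E$ is a symmetric function of $P_1,\dots,P_M$.

Put $U^*=\min\{U,\,3b-\sum_{i\ge2}U_i\}$. Then $|Y-U^*|\le|N|+\mathcal E$. We always have $U^*\le U$, and on $G$ we have $\psi_b(U^*)=\psi_b(U)$. Thus
$$Y\le U+|N|+\mathcal E\ \text{ always},\qquad|\psi_b(Y)-\psi_b(U)|\le|N|+\mathcal E\ \text{ on }G.\tag{7}$$

**Size of the errors.** Define the deterministic functions $a(x)=\mathbb Eh(N(x))$ and $e(x)=\mathbb Eh(\mathcal E(x))$. We claim that
$$\textstyle\int a\le2M\operatorname{dist}(Z),\qquad\int e\le24LM\epsilon.\tag{8}$$
The first bound is Lemma A.1(d). For the second, (5) and homogeneity give
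$$\textstyle\int H\big(S-V,\tau(S+V)/M\big)\le2M\epsilon.$$
Let $w=\min\{S,V\}$. If $w\ge3b$, then $\mathcal E=0$. Otherwise $\mathcal E\le|S-V|$ and $2w+\mathcal E\le6b$. The function $y\mapsto\min\{y,My^2/(\tau(2w+y))\}$ is nondecreasing for $y\ge0$. So Lemma A.1(b) gives
$$H\big(S-V,\tau(S+V)/M\big)\ge\tfrac12\min\Big\{\mathcal E,\frac{\mathcal E^2}{6L\tau}\Big\}\ge\frac{h(\mathcal E)}{12L}.\tag{9}$$
This proves (8).

**Decoding.** Fix an outcome $x$, and call it *bad* if $a+e>h(b/4)/32$. This property depends only on the joint law, so the decoder knows it. At a bad outcome, set $\widehat\psi=b$. The expected loss is at most
$$h(b)\Pr(U>b)\le16h(b/4)/b\le512(a+e)/b.$$

At any other outcome, let $\widehat\psi$ be the median of the $m$ values $\psi_b(Y)$. Given $P$, these values are i.i.d. If each lies in an interval with probability at least $3/4$, then by Hoeffding's inequality the median lies there except with probability $e^{-m/8}$. The loss never exceeds $h(b)\le b$, so these exceptions contribute at most $be^{-m/8}$. We distinguish two cases.

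*Case $U\ge b/2$.* Let $g(P)=\mathbb E[h(\mathcal E)\mathbf 1_G\mid P]$. By Markov's inequality, with conditional probability at least $1-\frac1{32}-\frac1{16}-\frac1{16}>\frac34$, the event $G$ holds, $h(N)\le16a$, and $h(\mathcal E)\le16g(P)$. By (7), the loss of the trial is then at most $32(a+g(P))$. So this case contributes at most
$$32a\Pr(U\ge b/2)+32\,\mathbb E\big[h(\mathcal E)\mathbf 1\{U_1\ge b/2\}\mathbf 1_G\big]\le\frac{64a}b+\frac{32e}M.$$
For the last term, note that on this event $i=1$ is the only index with $U_i\ge b/2$. The corresponding events for the $M$ indices are disjoint, and $\mathcal E$ is symmetric.

*Case $U<b/2$.* Here $\psi_b(U)=b$. By (7), a trial is exact if $|N|\le b/4$ and $\mathcal E\le b/4$. Since $x$ is not bad, $\Pr(|N|>b/4)\le1/32$. Let $\gamma(P)=\Pr(\mathcal E>b/4\mid P)$. Its mean satisfies $\bar\gamma\le e/h(b/4)\le1/32$.

The variables $\gamma(P_i)-\bar\gamma$ are the projections of $\mathbf 1\{\mathcal E>b/4\}$ onto the centered functions of $P_i$. These $M$ subspaces are orthogonal, so Bessel's inequality gives $M\operatorname{Var}\gamma(P)\le\bar\gamma$. By Chebyshev's inequality, $\Pr(\gamma(P)>1/8)\le256\bar\gamma/M$. When $\gamma(P)\le1/8$, each trial is exact with probability above $3/4$. So this case contributes at most
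$$256\,h(b)\bar\gamma/M\le4096\,e/M.$$

At every outcome, the expected loss is therefore at most $C(a/b+e/M)+be^{-m/8}$. Integrating and applying (8) proves the lemma. ∎

**Proof of Proposition 4.3.** For $u\ge0$,
$$u=\min\{u,2L\}+\sum_{k=1}^{3\ell}\big(\psi_{2^kL}(u)-2^kL\big)+(u-2^{3\ell+1}L)_+.$$
Given a message $Z$, we estimate these terms separately.

- For the first term, send $c_\tau(P)$ and use $\min\{c_\tau(P)/q,2L\}$. This carries at most $n\epsilon/\tau$ nats. The argument for (9), with $M=1$, bounds the loss by $CL\epsilon$.
- For the $k$th middle term, apply Lemma A.4 with $M=2^k$ and $m=24\ell+1$. Then $be^{-m/8}\le L(2/e)^{3\ell}\le L\epsilon$.
- Estimate the last term by zero. Lemma A.3 bounds the loss by $5\epsilon$.

Let $Z'$ consist of $Z$ and all these messages, generated independently given $(P,Z)$. By (6) and Lemma A.1(c),
$$\operatorname{dist}(Z')\le C_1\ell^2\Big(\frac{\operatorname{dist}(Z)}L+L\epsilon\Big),\qquad I(P;Z')\le I(P;Z)+C\ell^2\frac{n\epsilon}\tau,$$
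where $C_1\ge32$ is a universal constant. Choosing $L=2C_1\ell^2$ gives $\operatorname{dist}(Z')\le\frac12\operatorname{dist}(Z)+C\ell^4\epsilon$. A constant message has distortion at most $2$. Repeating the construction $\ell$ times proves both claims. ∎

**Proof of Proposition 4.4.** We first treat a single threshold $\tau$. Let $I_0$ and $\eta$ be the two bounds in Proposition 4.3. Call a subset of the class *$q$-separated* if its distinct members satisfy $\rho_\tau(p-p'\mid q)>8\eta$. Let $K_0$ be the least integer with $\log K_0>2I_0+\log4$.

Suppose that every $q$ in the class admits a $q$-separated set of size $K_0$. By continuity, such a set remains separated in a neighborhood of $q$. By compactness, there are sets $F_1,\dots,F_s$ of size $K_0$ and a continuous partition of unity $\phi_1,\dots,\phi_s$ such that $F_i$ is $q$-separated whenever $\phi_i(q)>0$.

The map $q\mapsto\sum_i\phi_i(q)\operatorname{mean}(F_i)$ is continuous and sends the class into itself. By Brouwer's theorem, it has a fixed point $q$. Draw $\iota$ with probabilities $\phi_i(q)$, and draw $P$ uniformly from $F_\iota$. Then $\mathbb EP=q$. Proposition 4.3 and Lemma A.2 give $\log K_0\le2I_0+\log4$, a contradiction.

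Hence some $q_\tau$ admits no separated set of size $K_0$. A maximal separated set is a cover. So, for a universal $\kappa\ge1$, the class has a subset $F_\tau$ with
$$\log|F_\tau|\le\kappa\ell^3\frac{n\epsilon}\tau+\log4,\qquad\min_{c\in F_\tau}\rho_\tau(p-c\mid q_\tau)\le\kappa\ell^4\epsilon\quad\text{for all }p.$$

Now set $\delta=100\kappa\ell^4\epsilon$ and $t_j=\tau_j/(2\ell)$ for $1\le j\le\ell$. Then $\log|F_{t_j}|\le2^j/50+\log4$. This implies $|F_{t_j}|\le2^{2^j}$, where for $j=1$ we use that the size is an integer. Let
$$q=\frac1{2\ell}\sum_{j=1}^\ell q_{t_j}+\frac12\operatorname{mean}(F_{t_1}).$$
Since $\tau_jq\ge t_jq_{t_j}$, the nearest point $c_j(p)\in F_{t_j}$ satisfies $\rho_{\tau_j}(p-c_j(p)\mid q)\le\delta/100$. For level zero, we have $c_1(p)\le8q$ and $n\delta^2\ge10^4$. Therefore
$$\rho_{\tau_0}(p\mid q)\le2\rho_{\tau_1}(p-c_1(p)\mid q)+2\rho_{\tau_0}(c_1(p)\mid q)\le\frac\delta{50}+\frac8{n\delta}\le\delta.\qquad∎$$

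**Proof of Theorem 3.3.** Apply Proposition 4.4 to $\Omega'$ with $\epsilon=2\epsilon_n(\Omega)$, and then apply Lemma 4.2. The estimator does not depend on $\beta$, so integrating the tail gives the bound in expectation. ∎

**Proof of Corollary 3.4.** By (3), $\mathfrak D(\epsilon)\le\log K(\epsilon)$. In the first case, $K(\epsilon)\le K$ for $\epsilon\ge\sqrt{\sigma-1}$. In the second, a volume argument gives $K(\epsilon)\le(1+4/\epsilon)^d$. ∎

### A.3 Proofs of Section 5

We first show that an accurate learner yields small covers.

**Lemma A.5.** *Suppose that a reward-free learner for a class has expected error at most $\epsilon$ on every task, where $\epsilon\ge n^{-1/2}$. Set $\delta=96\ell\epsilon$. There is a policy $q$ in the class such that, for every $\tau\ge\epsilon$, the class has a subset $F$ with*
$$\log|F|\le n\delta/\tau+\log4,\qquad\min_{c\in F}\rho_\tau(p-c\mid q)\le\delta\quad\text{for all }p.$$

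*Proof.* Let $q$ be the expected average of the $n$ policies that the learner plays. It does not depend on the task.

Fix $p$ and let $B=\{p>4nq\}$. The probability that some sample falls in $B$ is at most $nq(B)\le1/4$. Otherwise, the deterministic tasks $0$ and $\mathbf 1_B$ produce the same data. Hence $\frac34p(B)\le2\epsilon$. It follows that $\rho_s(p\mid q)\le3\epsilon+2n/s\le4\epsilon$ for $s\ge2n/\epsilon$.

Now let $P$ be a finitely supported random policy in the class. Let $k\ge0$ be the least integer with $2^k\tau\ge2n/\epsilon$, so that $k\le2\ell+2$. Starting with $s=2^k\tau$ and $\widehat P=0$, we halve $s$ repeatedly. Suppose that we have a random variable $Z$ and a function $\widehat P$ of it, with $\mathbb E\rho_s(P-\widehat P\mid q)=D$. Define
$$r=\big[(P-\widehat P)/(sq)\big]_1,$$
with $r=0$ where $q=0$. Run the learner on rewards in $\{-1,1\}$ with mean $r$. Let $W$ be its data together with its random seed.

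The relative entropy of a sign with mean $r$ from a fair sign is at most $r^2$. Comparing with a run on fair signs and using (2),
$$I(P;W\mid Z)\le n\,\mathbb E\sum_xqr^2\le2nD/s.$$

Let $(P',r')$ be a conditionally independent copy of $(P,r)$ given $(Z,W)$. The learner's output has expected error at most $\epsilon$ for both $r$ and $r'$. Hence $\mathbb E\sup_p|\langle p,r-r'\rangle|\le2\epsilon$, and so $\mathbb E\langle P-P',r-r'\rangle\le4\epsilon$. Clipping is monotone and $1$-Lipschitz, so $(P-P')(r-r')\ge sq(r-r')^2$ at each outcome. With $\bar r=\mathbb E[r\mid Z,W]$, we obtain
$$s\,\mathbb E\sum_xq(r-\bar r)^2\le2\epsilon.$$

Update $\widehat P$ to $\widehat P+sq\bar r$. The new residual is the sum of $P-\widehat P-sqr$ and $sq(r-\bar r)$. The first term has $\ell_1$ norm at most $\rho_s(P-\widehat P\mid q)$, by (2). By Lemma A.1(a) and (b), the expected value of $\rho_{s/2}$ for the new residual is at most $D+2\epsilon$.

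After $k$ steps, the threshold is $\tau$ and the distortion is at most $(4+2k)\epsilon\le12\ell\epsilon$. The total information is at most $24n\ell\epsilon/\tau$. Apply Lemma A.2 with $\eta=12\ell\epsilon$ and a constant index. It bounds the size of every $\delta$-separated set, and a maximal such set is the required cover. ∎

The next lemma converts Huber covers into compressions.

**Lemma A.6.** *Let $\eta\ge n^{-1/2}$ and $A\ge0$. Suppose that, for every $\tau\ge\eta$, a class has a subset $F$ with $\log|F|\le n\eta/\tau+A$ and $\min_{c\in F}\rho_\tau(p-c\mid c)\le\eta$ for all $p$. Then its rate is at most $4\eta+\sqrt{2A/n}$.*

*Proof.* Every rate is at most $2$, so assume $\eta\le1/2$. Given $p$ and its representative $c$, let $g$ be $p-c$ clipped to $[-\tau c,\tau c]$. By (2), $\|p-c-g\|_1\le\eta$ and $\sum g^2/c\le2\tau\eta$.

The vector $c+g$ lies between $c$ and $p$ at each outcome, so it is nonnegative. Its mass $z$ satisfies $|z-1|\le\eta$. Thus $\tilde p=(c+g)/z$ satisfies
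$$\|p-\tilde p\|_1\le2\eta,\qquad D_2(\tilde p\|c)-1=\operatorname{Var}_c(g/c)/z^2\le8\tau\eta.$$

For $8\eta^2\le\sigma-1\le1$, take $\tau=(\sigma-1)/(8\eta)$. This gives $(\sigma-1)\log K(\sigma,2\eta)\le8n\eta^2+A$. For smaller $\sigma$, take $\tau=\eta$. Then (2) gives $\log K(2\eta)\le n+A$, and (3) gives $(\sigma-1)\log K(\sigma,2\eta)\le8n\eta^2+2A$. Hence $\mathfrak D(2\eta)\le8n\eta^2+2A$, which implies the claim. ∎

**Proof of Theorem 5.1.** The upper bound in (b) is Theorem 3.3. For (a), observe that $q\in\Omega_q\subseteq\Omega$ and $J(p)=2J((p+q)/2)-J(q)$. Hence $\operatorname{err}_n(\Omega)\le3\operatorname{err}_n(\Omega_q)$, and Theorem 3.3 applies.

For the lower bounds, testing between two constant tasks with means $\pm1/(4\sqrt n)$ shows that $\operatorname{err}_n\ge1/(C\sqrt n)$ for every class. We may therefore apply Lemma A.5 with $\epsilon$ equal to a constant times the error in question. Let $\delta=96\ell\epsilon$.

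*(c)* Take $\tau=\delta$. By (2), $\log K(2\delta)\le n+\log4$.

*(a)* Let $q$ be the policy from Lemma A.5. By Lemma A.1(a),
$$\rho_\tau\Big(\frac{p+q}2-\frac{c+q}2\ \Big|\ \frac{c+q}2\Big)\le\frac12\rho_\tau(p-c\mid q).$$
Lemma A.6, applied to $\Omega_q$ with $\eta=\delta$ and $A=\log4$, gives $\epsilon_n(\Omega_q)\le C\delta$.

*(b)* Here $\epsilon$ bounds the error of a learner for every subclass. Fix $\tau\ge\epsilon$. Lemma A.5 gives a policy $q_0\in\Omega_0=\Omega$, and covers $\Omega_0$ by cells
$$\{p\in\Omega_0:\rho_\tau(p-c\mid q_0)\le\delta\}.$$
Each cell is again a class. Repeat inside every cell, to depth $\ell$. The number of leaves is at most $\exp(\ell n\delta/\tau+\ell\log4)$.

Consider a branch $\Omega_0\supseteq\dots\supseteq\Omega_\ell$ with policies $q_i\in\Omega_i$, where $q_\ell$ is arbitrary. For $p\in\Omega_\ell$ and $i<\ell$, both $p$ and $q_{i+1}$ lie in $\Omega_{i+1}$. So $\rho_\tau(p-q_{i+1}\mid q_i)\le4\delta$. Represent the leaf by
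$$c=\sum_{i=0}^\ell w_iq_i,\qquad w_i=\frac{2^i}{2^{\ell+1}-1}.$$
Since $\sum_{i<\ell}w_{i+1}q_i\le2c$, subadditivity gives
$$\rho_{2\tau}(p-c\mid c)\le w_0\|p-q_0\|_1+\sum_{i<\ell}w_{i+1}\rho_\tau(p-q_{i+1}\mid q_i)\le\frac2n+4\delta\le5\delta.$$
Lemma A.6 now applies with $\eta=5\ell\delta$ and $A=\ell\log4$. It gives $\epsilon_n(\Omega)\le C\ell^2\epsilon$. ∎

### A.4 Proofs of Section 6

**Proof of Corollary 6.1.** Use phases of length $n_k=2^k$, for $k\ge1$, and start with $\Omega_1=\Omega$. In phase $k$, apply Theorem 3.3 to $\Omega_k$ with $\beta=n^{-2}$. Definition 3.2 gives $\epsilon_{n_k}\le\sqrt{n/n_k}\,\epsilon_n$ for $n_k\le n$. So the error in a completed phase is at most
$$e_k=C\ell^5\sqrt{n/n_k}\,\epsilon_n.$$
Let $\Omega_{k+1}$ be the closed convex hull of the policies in $\Omega_k$ whose estimates are within $2e_k$ of the supremum.

If all the error bounds hold, an optimal policy is never removed. By linearity, every member of $\Omega_{k+1}$ is then $4e_k$-optimal. The regret is at most $4+\sum_k8n_ke_k\le C\ell^5n\epsilon_n$. The failure events contribute at most a constant in expectation. The special cases follow from $\epsilon_n\le\sqrt{(1+\mathfrak D(0))/n}$ and from Corollary 3.4. ∎

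**Proof of Theorem 6.2.** Run the learner on the deterministic task $0$. Let $q$ be the expected average of its $n$ played policies and its output. Put $\Lambda=(n+1)/\epsilon$.

For $p\in\Omega$, let $B=\{p>\Lambda q\}$. In this run, the probability of sampling from $B$, plus the expected mass that the output gives to $B$, is at most $(n+1)q(B)\le\epsilon$. The run on the task $\mathbf 1_B$ is identical until a sample falls in $B$. Its output therefore has expected performance at most $\epsilon$, which forces $p(B)\le2\epsilon$. With $\lambda=\epsilon^2/\Lambda$, it follows that
$$\rho_\epsilon(\lambda p\mid q)\le2\lambda\epsilon+\frac{\lambda^2\Lambda}{2\epsilon}\le3\lambda\epsilon\quad\text{for all }p\in\Omega.\tag{10}$$

Let $P$ be a finitely supported random policy. We approximate it by Frank–Wolfe steps, starting with $a=q$. Given $a\in\Omega$, let $r(x)\in[-1,1]$ attain the maximum that defines $H(P(x)-a(x),\epsilon q(x))$. Then $\langle P-a,r\rangle\ge\rho_\epsilon(P-a\mid q)$. Run the learner on rewards in $\{-1,1\}$ with mean $r$, and set $a'=a+\lambda(\hat p-a)$.

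Given $P$ and $a$, the guarantee of the learner implies $\mathbb E\langle\hat p-a,r\rangle\ge\rho_\epsilon(P-a\mid q)-\epsilon$. By (10) and Lemma A.1(c), $\rho_\epsilon(\lambda(\hat p-a)\mid q)\le12\lambda\epsilon$. Lemma A.1(d) then gives
$$\mathbb E\rho_\epsilon(P-a'\mid q)\le(1-\lambda)\,\mathbb E\rho_\epsilon(P-a\mid q)+25\lambda\epsilon.$$
After $\lceil\lambda^{-1}\log(1/\epsilon)\rceil$ runs, the distortion is at most $27\epsilon$.

Each run depends on $P$ only through $n$ signs, so it adds at most $n\log2$ nats of information. By Lemma A.2, every $216\epsilon$-separated set has log-size at most $Cn^2\epsilon^{-3}\log(1/\epsilon)$. By (2), a maximal such set is an $\ell_1$ cover of radius $217\epsilon$. ∎

### A.5 Proof of Section 7

**Proof of Theorem 7.1.** Let $\epsilon=2\epsilon_n(\Omega)$. We may assume that $\ell^4\epsilon$ is smaller than a suitable universal constant, since otherwise the guarantee is trivial.

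**Step 1: a rough cover.** The uncovered mass is
$$u_t(\theta)=\sum_x(p_\theta-Q_t)_+=1-\mathbb E_{x\sim Q_t/t}\big[t\min\{p_\theta/Q_t,1\}\big].$$
The integrand is computable and lies in $[0,k]$. By Hoeffding's inequality, $Ck^2n^2\log(2k|\Theta|/\beta_0)$ episodes per round make all the estimates accurate to $1/n$, except with probability $\beta_0/2$.

Let $u=\max_\theta u_k(\theta)$. Since $u_t(\theta)$ is nonincreasing in $t$, we have $u\le u_{t-1}(\theta_t)+2/n$ for $2\le t\le k$. Let $f_t=\min\{p_{\theta_t},n^3Q_k/k\}$. Lemma A.3, applied to the uniform distribution on the selected policies, gives $\sum_t\|p_{\theta_t}-f_t\|_1\le5k\epsilon$. Moreover,
$$(p_{\theta_t}-Q_{t-1})_+\le(p_{\theta_t}-f_t)+\Big(f_t-\max_{i<t}f_i\Big)_+.$$
The last terms telescope in $t$, and their total mass is at most $n^3$. Hence $(k-1)(u-2/n)\le5k\epsilon+n^3$, which gives $u\le C\epsilon$.

**Step 2: a truncated design exists.** Let $\tilde p_\theta=\min\{p_\theta,Q_k\}$. For mixture weights $\mu$, write $q_\mu=\sum_\theta\mu_\theta p_\theta$ and $\tilde q_\mu=\sum_\theta\mu_\theta\tilde p_\theta$.

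Place the missing mass of each $\tilde p_\theta$ on one extra outcome. Every mixture of the resulting distributions is within $2u$ of the corresponding member of $\Omega$. So $\epsilon+2u$ is admissible for their convex hull. Proposition 4.4 gives a $\delta_0$-design of radius $\delta_0\le C\ell^4\epsilon$, with some weights $\mu$.

Remove the extra outcome, which only decreases $\rho$. At each level $j\ge1$, replace each representative that is used by some $\tilde p_\theta$ with one such $\tilde p_\theta$. By Lemma A.1(c), the radius for the targets $\tilde p_\theta$ is now at most $4\delta_0$. The design remains valid for any larger value of $\delta$, because $\rho_\tau$ is nonincreasing in $\tau$.

**Step 3: the design can be found.** Every quantity that the algorithm tests has the form
$$\rho_\tau(f\mid\tilde q_\mu)=\mathbb E_{x\sim Q_k/k}\,H\big(kf/Q_k,\ \tau k\tilde q_\mu/Q_k\big).$$
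Here $f$ is $\tilde p_\theta$ or $\tilde p_\theta-\tilde p_{\theta'}$, and $\tau\le n$ takes at most $2\ell+1$ values. The integrand is computable and lies in $[0,k]$. It is an $n/2$-Lipschitz function of $k\tilde q_\mu/Q_k$, which ranges over the convex hull of $|\Theta|$ functions with values in $[0,k]$.

We use the following standard consequence of symmetrization, contraction, and bounded differences (Ledoux and Talagrand, 1991). For such a family, with $N$ samples and with probability at least $1-\beta'$, the empirical means are within
$$Cnk\sqrt{\log(2|\Theta|/\beta')/N}$$
of their expectations, uniformly in $\mu$. We take a union bound over $f$ and $\tau$. Then $N=Cn^4k^2\log(2n|\Theta|/\beta_0)$ episodes give accuracy $1/n$, except with probability $\beta_0/2$.

On this event, Step 2 shows that the algorithm returns some $\delta\le2(4\delta_0+1/n)$. The true radius of its truncated design is at most $\delta+1/n$. Since $q_\mu\ge\tilde q_\mu$ and $\|p_\theta-\tilde p_\theta\|_1\le u$, removing the truncation gives a $\delta$-design for $\{p_\theta\}$ of radius at most $\delta+1/n+2u\le C\ell^4\epsilon$.

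Lemma 4.2 now bounds the error for every $\theta$, and the estimates extend to mixtures by linearity. The total number of reward-free episodes is at most $Cn^{14}\log(2n|\Theta|/\beta_0)$. ∎
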